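# One quasi-norm level trigger outperforms periodic control of a linear Gaussian system in all convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems that are driven by Wiener noise and reset to the origin at every sample. For integrators, it is known that the norm in a level-triggering condition decides whether event-based or periodic control has the smaller quadratic cost. We prove that, for every such linear system and every average sampling rate, the level trigger of a single quasi-norm outperforms periodic control at that rate in all nonnegative convex costs that vanish at the origin. The improvement is by a common factor. The same rule reduces the tail probabilities of every norm of the state beyond its $\varepsilon$-quantile under periodic control, where $\varepsilon>0$ is fixed in advance. The quasi-norm is obtained from a fixed-point argument. For one positive definite quadratic cost, we give a rule that is explicit up to its threshold. We also show that the triangle inequality cannot be retained in general. For a stable diagonal system of large dimension and a weighted sum of three tail probabilities, every convex triggering region performs worse than periodic control at the same rate.

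**Index Terms.** Event-triggered control, Sampled-data control, Networked control systems, Stochastic orders.

## I. Introduction

Event-based control samples a system when its state calls for it. The simplest such scheme is level-triggered sampling, which compares the size of the error with a constant threshold and needs neither a clock nor memory. Its use is motivated by the expectation that it achieves a smaller error than periodic control at the same average sampling rate.

This expectation was confirmed in [1] for first-order systems and in [2], [3] for multidimensional integrators with the Euclidean norm. Schemes with this property are called consistent. Consistent schemes for general linear systems have been designed in [6]–[10], for example by rollout, each for a given quadratic cost. Level triggering, however, is not automatically consistent. An example with the Euclidean norm appears in [7]. Meister and Allgöwer [4] proved that the maximum norm is inconsistent even for integrators of large dimension, and they identified this as the cause of a similar effect in consensus problems [5].

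A second group of works seeks optimal triggering rules. Euclidean thresholds are optimal for scalar systems [11] and for scaled orthogonal dynamics with isotropic noise [12]. For general linear systems and a fixed quadratic cost, the optimal rule solves a free boundary problem [2], [13]. The numerical solutions in [13] show that the optimal region can be non-convex. This does not tell us whether some convex region is still consistent. Nor does a guarantee for one cost say anything about another.

Motivated by [4], we ask whether the function in a level trigger can always be chosen such that the advantage over periodic control no longer depends on how the error is measured. For linear systems with Wiener noise and impulsive resets, we obtain two results.

- For every system, rate and $\varepsilon>0$, one quasi-norm trigger improves all nonnegative convex costs that vanish at the origin by a common factor. It does the same for the probability of being outside any symmetric convex tolerance set that periodic control meets at least a fraction $\varepsilon$ of the time (Theorem 1).
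- This statement is false for norms. For a system of large dimension, every convex triggering region is inconsistent for one cost built from three such tolerance sets (Theorem 2).

We are not aware of an earlier cost-independent consistency result for general linear dynamics, or of an earlier example in which all norms fail. The first proof combines the rollout principle [9] with an index in the spirit of Gittins [15], and adjusts cost weights by a fixed-point argument similar to that of [20]. We do not decide whether a norm suffices when only convex costs are considered.

Section II states the setup and the problem. Section III contains the analysis, and Section IV specializes it to quadratic costs, LQG control and integrators. Section V concludes.

## II. Setup and Problem Formulation

We consider the system
$$
\mathrm dx(t)=\big(Ax(t)+u(t)\big)\mathrm dt+B\,\mathrm dv(t),\qquad x(0)=0, \tag{1}
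$$
with state $x(t)\in\mathbb R^n$ and a standard Wiener process $v$. The matrix $A$ need not be stable. We assume that $(A,B)$ is controllable. For $B\neq0$ this is no restriction, since the state stays in the controllable subspace. As in [1], [2], [4], the input
$$
u(t)=-\sum_{k\in\mathbb N}\delta(t-t_k)\,x(t_k) \tag{2}
$$
resets the state at the sampling instants $t_k$. The setup of [4] is the case $A=0$, $B=I$.

A sampling scheme is given by a stopping time $\tau$ with $0<\mathbb E[\tau]<\infty$, which is applied anew after each reset. By the renewal-reward theorem, the long-term average of a cost $c:\mathbb R^n\to[0,\infty)$ is
$$
J_c(\tau)=\frac{\mathbb E\big[\int_0^\tau c(x(t))\,\mathrm dt\big]}{\mathbb E[\tau]}=\int c\,\mathrm d\mu_\tau , \tag{3}
$$
where $\mu_\tau$ is the long-term distribution of the state. Periodic control with period $h>0$ corresponds to $\tau\equiv h$ and yields $J_c(h)$ and $\mu_h$. All comparisons are made under the constraint $\mathbb E[\tau]=h$.

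By a *quasi-norm* we mean a continuous function $N$ with $N(sx)=|s|N(x)$ for $s\in\mathbb R$ and $N(x)>0$ for $x\ne0$. Its level trigger is
$$
\tau_N=\inf\{t>0: N(x(t))\ge1\}, \tag{4}
$$
where the threshold has been absorbed into $N$. A quasi-norm is a norm exactly if $\{N<1\}$ is convex.

We pursue two objectives. The first is to find one quasi-norm for which $J_c(\tau_N)\le J_c(h)$ holds throughout a large class of costs. The second is to decide whether it can be taken to be a norm.

## III. Performance Analysis

We first collect some tools and two properties of periodic control. We then introduce a triggering rule for a single cost, from which we derive the cost-independent rule. Finally, we turn to norms.

### A. Preliminaries

By (3), only the first sampling interval matters. From now on, $x(t)$ therefore denotes the uncontrolled process, also after time $\tau$. Under $\mathbb P_y$ it starts at $y$, so that $x(t)=e^{At}y+\xi(t)$, where $\xi(t)$ is centered Gaussian with covariance $\Sigma_t\succ0$ for $t>0$. We omit the subscript if $y=0$.

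We write $|\cdot|$ for the Euclidean norm, $\mathbb B_\rho$ for the open ball of radius $\rho$ around the origin, and $\sigma_\rho$ for the exit time from $\mathbb B_\rho$. A set $C$ is symmetric if $C=-C$. We use two classical facts.

**(F1)** If $\zeta$ is a centered Gaussian vector and $C$ is symmetric and convex, then $y\mapsto\mathbb P(y+\zeta\in C)$ is even and log-concave. In particular, it is nonincreasing along rays from the origin [16], [17].

**(F2)** The support of a centered Gaussian measure on $C([0,T];\mathbb R^n)$ is the closure of its Cameron–Martin space. Shifts by elements of that space preserve null sets [18].

By (F1) and the Markov property, $\mathbb P_y(\sigma_\rho>k)\le\mathbb P(|\xi(1)|<\rho)^k$ for $k\in\mathbb N$. By (F2), the zero path lies in the support of $\xi$. Hence,
$$
\sup_y\mathbb E_y[\sigma_\rho]<\infty,\qquad \mathbb E[(\sigma_\rho-h)^+]>0 . \tag{5}
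$$
Moreover, $\mathbb E[\sigma_\rho]$ tends to $0$ as $\rho\to0$ and to $\infty$ as $\rho\to\infty$.

**Lemma 1.** *Let quasi-norms $N_j$ with a common Lipschitz constant converge pointwise to a quasi-norm $N$. Then $\mathbb E[\tau_{N_j}]\to\mathbb E[\tau_N]$, and $J_c(\tau_{N_j})\to J_c(\tau_N)$ for every locally bounded cost $c$.*

*Proof.* See Appendix A. ∎

### B. Periodic Control

The following lemma is all we need to know about the baseline. For $\rho>0$, let
$$
\pi(\rho):=\min_{|e|=1}\mu_h\{x: e^\top x\ge\rho\},
$$
which is positive because $\Sigma_t\succ0$.

**Lemma 2.**

*(a) If $k\ge0$ is convex and $|y|\le\rho$, then $J_k(h)\ge\pi(\rho)\,k(y)$.*

*(b) For every $\varepsilon>0$, there is an $r>0$ such that every closed symmetric convex set $C$ with $\mu_h(C)\ge\varepsilon$ contains $\mathbb B_r$.*

*Proof.* By the subgradient inequality, $k\ge k(y)$ on a half-space whose boundary contains $y$. This gives (a).

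If $\mathbb B_r\not\subset C$, then $C$ lies in a slab $\{|e^\top x|\le r\}$ with $|e|=1$. The measure of this slab is at most $h^{-1}\int_0^h\min\{1,r\,\lambda_{\min}(\Sigma_t)^{-1/2}\}\,\mathrm dt$, which tends to zero with $r$. This gives (b). ∎

### C. Event-Based Control

Let $c\ge0$ be continuous and of polynomial growth. Its predicted average over a horizon $s$ and its *index* are
$$
\bar c_s(y):=\int_0^1\mathbb E_y[c(x(st))]\,\mathrm dt,\qquad I_c(y):=\min_{0\le s\le h}\bar c_s(y). \tag{6}
$$
The function $\bar c_s(y)$ is jointly continuous in $(s,y)$, so $I_c$ is continuous. Also, $I_c\le\bar c_0=c$.

We trigger when $I_c(x(t))\ge\lambda$, that is, when no horizon up to $h$ promises an average cost below $\lambda$.

**Proposition 1.** *Suppose that $K=\{I_c<\lambda\}$ is bounded and that its exit time $\tau$ satisfies $\mathbb E[\tau]=h$. Then $J_c(\tau)\le\lambda$ and $J_c(\tau)\le J_c(h)$. If, in addition, $c\le\lambda-\eta$ on $\mathbb B_\rho$ for some $\eta,\rho>0$, then*
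$$
J_c(h)-J_c(\tau)\ \ge\ \frac{\eta}{h}\,\mathbb E[(\sigma_\rho-h)^+]\ >\ 0. \tag{7}
$$

*Proof.* Define
$$
w(y):=\mathbb E_y\Big[\int_0^\tau\big(\lambda-c(x(t))\big)\mathrm dt\Big],\qquad Y_s(y):=s\big(\lambda-\bar c_s(y)\big).
$$
Thus $Y_s$ is the same expectation with $\tau$ replaced by $s$. The function $w$ is bounded by (5) and vanishes outside $K$. Outside $K$, we have $Y_s\le0$ for all $s\in[0,h]$. For $y\in K$ and $s\in[0,h]$, the strong Markov property therefore gives
$$
\begin{aligned}
w(y)&=Y_s(y)-\mathbb E_y[Y_{s-\tau}(x(\tau));\tau\le s]+\mathbb E_y[w(x(s));\tau>s]\\
&\ge Y_s(y)+\mathbb E_y[w(x(s));\tau>s].
\end{aligned} \tag{8}
$$

We claim that $w\ge0$. Fix $\gamma>0$. By uniform continuity of $\bar c$ on $[0,h]\times\overline K$, there is an $s_0\in(0,h]$ such that each $y\in K$ has a horizon $s\in[s_0,h]$ with $Y_s(y)\ge-\gamma s$. The function $m(y):=\mathbb E_y[\tau]+h$ satisfies $m(y)\ge s+\mathbb E_y[m(x(s));\tau>s]$. Hence, $\tilde w:=w+\gamma m$ obeys
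$$
\tilde w(y)\ge\mathbb E_y[\tilde w(x(s));\tau>s].
$$
Choose $R$ with $K\subset\mathbb B_R$. By (F1), $\mathbb P_y(\tau>s)\le q:=\mathbb P(|\xi(s_0)|<R)<1$. If $\inf_K\tilde w$ were negative, we would obtain $\inf_K\tilde w\ge q\inf_K\tilde w$, which is impossible. Thus $\tilde w\ge0$, and $\gamma\to0$ proves the claim.

Since $w(0)=h(\lambda-J_c(\tau))$, we get $J_c(\tau)\le\lambda$. Since $Y_h(0)=h(\lambda-J_c(h))$, inequality (8) with $y=0$ and $s=h$ becomes
$$
h\big(J_c(h)-J_c(\tau)\big)\ge\mathbb E[w(x(h));\tau>h]\ge0 .
$$
Under the additional assumption, $\mathbb B_\rho\subset K$. Splitting the integral in $w$ at $\sigma_\rho$ and using $w\ge0$ yields $w(y)\ge\eta\,\mathbb E_y[\sigma_\rho]$ on $\mathbb B_\rho$. Restricting the last expectation to $\{\sigma_\rho>h\}$ gives (7). ∎

#### 1) Quasi-Norm Triggering

The rule of Proposition 1 depends on the cost. We now choose the cost such that its rule also serves all the others. Fix $r>0$, and let $\mathcal F$ consist of the following test functions.

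- **Type 1:** even, convex, 1-Lipschitz functions $f$ with $f(0)=0$.
- **Type 2:** functions $f(x)=\beta^{-1}\int_1^{1+\beta}\mathbf 1\{x\notin sC\}\,\mathrm ds$, where $0<\beta\le1$ and $C\supset\mathbb B_r$ is closed, symmetric and convex.

Every $f\in\mathcal F$ is continuous and satisfies $0\le f(x)\le1+|x|$. Functions of type 2 vanish on $\mathbb B_r$. For $f_1,\dots,f_j\in\mathcal F$ and $\alpha\in[0,\infty)^j$, we set
$$
c_\alpha(x):=|x|^2+g_\alpha(x),\qquad g_\alpha:=\sum_{i=1}^j\alpha_if_i,\qquad\kappa:=e^{-2\|A\|h}.
$$

**Lemma 3.**

*(a) For $\lambda>0$, there is a quasi-norm $N$ with $\{N<1\}=\{I_{c_\alpha}<\lambda\}\subset\mathbb B_{\sqrt{\lambda/\kappa}}$.*

*(b) If $\sum_i\alpha_i\le\Lambda$ and $\lambda\ge\lambda_0>0$, then $N$ has a Lipschitz constant that depends only on $\Lambda,\lambda_0,A,h,r$.*

*(c) Exactly one level $\lambda(\alpha)$ gives $\mathbb E[\tau_N]=h$. For the resulting stopping time $\tau_\alpha$ and every locally bounded cost $f$, the map $\alpha\mapsto J_f(\tau_\alpha)$ is continuous.*

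*Proof.* See Appendix B. ∎

The next lemma is the key step. It shows that the weights cannot become large unless the weighted test cost improves by a fixed factor.

**Lemma 4.** *There are constants $\theta\in(0,\tfrac12]$ and $\lambda_0,\lambda_1>0$, depending only on $A,B,h,r$, such that*
$$
J_{g_\alpha}(\tau_\alpha)\ge(1-\theta)J_{g_\alpha}(h) \tag{9}
$$
*implies $\lambda_0\le\lambda(\alpha)\le\lambda_1$ and $J_{g_\alpha}(h)\le2\lambda_1$.*

*Proof.* Choose $\lambda_0>0$ with $\mathbb E[\sigma_{\sqrt{\lambda_0/\kappa}}]<h$. Then $\lambda:=\lambda(\alpha)\ge\lambda_0$ by Lemma 3(a). Let
$$
r_0:=\min\Big\{1,\,r,\,\frac{\pi(1)}8,\,\frac{\sqrt{\lambda_0}}2\Big\},\qquad
\theta:=\min\Big\{\frac12,\,\frac{\mathbb E[(\sigma_{r_0}-h)^+]}{8h}\Big\}.
$$
By (9) and Proposition 1,
$$
J_{g_\alpha}(h)\le2J_{g_\alpha}(\tau_\alpha)\le2J_{c_\alpha}(\tau_\alpha)\le2\lambda .
$$
Let $k$ be the sum of the type 1 terms in $g_\alpha$. Lemma 2(a) gives $k\le2\lambda/\pi(1)$ on the closed unit ball. By convexity, $k(x)\le2\lambda|x|/\pi(1)$ there. Consequently, $c_\alpha\le\lambda/2$ on $\mathbb B_{r_0}$. Now (7) and (9) yield
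$$
4\theta\lambda\le J_{c_\alpha}(h)-J_{c_\alpha}(\tau_\alpha)\le J_{|\cdot|^2}(h)+\theta J_{g_\alpha}(h)\le J_{|\cdot|^2}(h)+2\theta\lambda .
$$
The claim follows with $\lambda_1:=J_{|\cdot|^2}(h)/(2\theta)$. ∎

We can now prove the main result.

**Theorem 1.** *Consider system (1) with input (2) and controllable $(A,B)$. For all $h>0$ and $\varepsilon\in(0,1)$, there are a constant $\theta>0$ and a Lipschitz quasi-norm $N$ with $\mathbb E[\tau_N]=h$ such that*
$$
J_c(\tau_N)\le(1-\theta)\,J_c(h) \tag{10}
$$
*holds simultaneously for*

*(i) all convex $c:\mathbb R^n\to[0,\infty)$ with $c(0)=0$, and*

*(ii) all $c(x)=\mathbf 1\{x\notin C\}$, where $C$ is closed, symmetric and convex with $\mu_h(C)\ge\varepsilon$.*

*Proof.* Take $r$ from Lemma 2(b) and $\theta,\lambda_0,\lambda_1$ from Lemma 4. Define
$$
R:=\sqrt{\lambda_1/\kappa},\qquad \pi_0:=\pi(2R+1),\qquad\Lambda:=2\lambda_1/\pi_0 ,
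$$
and $\mathcal F_0:=\{f\in\mathcal F: J_f(h)\ge\pi_0\}$. Choose a sequence $f_1,f_2,\dots$ in $\mathcal F_0$ that is dense with respect to locally uniform convergence.

*Step 1: Finitely many costs.* Fix $j$, and let
$$
d_i(\alpha):=J_{f_i}(\tau_\alpha)-(1-\theta)J_{f_i}(h),\qquad i\le j .
$$
Map $\alpha\in[0,\Lambda+1]^j$ to the projection of $\alpha+d(\alpha)$ onto this box. The map is continuous by Lemma 3(c), so it has a fixed point $\alpha$ by Brouwer's theorem. At this point,
$$
\alpha_i>0\ \Rightarrow\ d_i\ge0,\qquad \alpha_i<\Lambda+1\ \Rightarrow\ d_i\le0 .
$$
The first implication gives $\sum_i\alpha_id_i\ge0$, which is (9). By Lemma 4, we have $\lambda_0\le\lambda(\alpha)\le\lambda_1$ and
$$
\pi_0\sum_i\alpha_i\le J_{g_\alpha}(h)\le2\lambda_1 .
$$
Hence $\sum_i\alpha_i\le\Lambda$, and the second implication gives $d_i\le0$ for all $i\le j$. Denote the associated quasi-norm by $N_j$.

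*Step 2: Passage to the limit.* By Lemma 3, the $N_j$ have a common Lipschitz constant and satisfy $N_j(x)\ge|x|/R$. By the Arzelà–Ascoli theorem, a subsequence converges to a Lipschitz quasi-norm $N$ with $\{N<1\}\subset\mathbb B_R$. Lemma 1 gives $\mathbb E[\tau_N]=h$ and (10) for every $f_i$. Dominated convergence extends (10) to $\mathcal F_0$.

*Step 3: Convex costs.* Both $\mu_{\tau_N}$ and $\mu_h$ are symmetric, so we may replace $c$ by its even part. Let $k$ be the supremum of all affine functions that support $c$ at points of $\overline{\mathbb B}_R$. Then $k$ is even and convex, $k\le c$, and $k=c$ on $\overline{\mathbb B}_R$.

Let $\ell$ be the largest norm of a subgradient of $c$ on $\overline{\mathbb B}_R$, attained by a subgradient $p$ at a point $y$. If $\ell=0$, then $J_c(\tau_N)=0$. Otherwise, $k/\ell$ is of type 1 and $k(y+p/\ell)\ge\ell$. Lemma 2(a) shows that $k/\ell\in\mathcal F_0$. Therefore,
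$$
J_c(\tau_N)=J_k(\tau_N)\le(1-\theta)J_k(h)\le(1-\theta)J_c(h).
$$

*Step 4: Tolerance sets.* We have $\mathbb B_r\subset C$ by the choice of $r$. If $\mathbb B_R\subset C$, then $J_c(\tau_N)=0$. Otherwise, $C\subset\{|e^\top x|\le R\}$ for a unit vector $e$. The type 2 functions built from $C$ then equal $1$ on $\{e^\top x\ge2R+1\}$, so they belong to $\mathcal F_0$. They increase to $\mathbf 1\{x\notin C\}$ as $\beta\downarrow0$, which gives (10). ∎

**Remark 1.** Quadratic costs in (i) give the matrix inequality
$$
\int xx^\top\mathrm d\mu_{\tau_N}\preceq(1-\theta)\int xx^\top\mathrm d\mu_h .
$$
More generally, subtracting a supporting affine function shows that $\mu_{\tau_N}$ is smaller than $\mu_h$ in the convex order. Part (ii) applies to $C=\{\|x\|\le\Delta\}$ for every norm and every $\Delta$ at or above the $\varepsilon$-quantile of that norm under periodic control. Both $N$ and $\theta$ depend on $A,B,h,\varepsilon$, and we have not optimized $\theta$.

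#### 2) Norm Triggering

We now show that $N$ in Theorem 1 cannot always be a norm. Let $L$ be a large integer. All asymptotic statements in this subsection refer to $L\to\infty$.

The state $x=(x_1,x_2,x_3)$ consists of three independent blocks of dimensions $b_1^2,b_2^2,b_3^2$, with
$$
\mathrm dx_j=(-a_jx_j+u_j)\,\mathrm dt+\sqrt{2a_j}\,\mathrm dv_j,\qquad
a_j=\tfrac{4-j}2\ln L,\qquad (b_1,b_2,b_3)=(L^{24},L^{18},L^{10}). \tag{11}
$$
We set $h=10$ and $(T_1,T_2,T_3)=(5,7,9)$.

Each coordinate of $x_j(t)$ has standard deviation $\nu_j(t)=(1-L^{-(4-j)t})^{1/2}$. The typical length of this block thus falls short of its stationary value $b_j$ by $\Delta_j(t):=b_j(1-\nu_j(t))$. The asymptotic values of $2\Delta_j(t)$ are as follows.

| | $t=T_1$ | $t=T_2$ | $t=T_3$ | $t=h$ |
|---|---|---|---|---|
| $j=1$ | $L^9$ | $L^3$ | $L^{-3}$ | $L^{-6}$ |
| $j=2$ | $L^8$ | $L^4$ | $1$ | $L^{-2}$ |
| $j=3$ | $L^5$ | $L^3$ | $L$ | $1$ |

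With $z_i:=\Delta_i(T_i)$, we therefore have $z_i\ge L/3$ and
$$
z_i=o(b_j)\ \text{ for all } j,\qquad \Delta_j(T_i)=o(z_i)\ \text{ for } j\ne i,\qquad\Delta_i(h)=o(z_i). \tag{12}
$$
The tolerance sets and the cost are
$$
C_i:=\{x:|x_i|\le b_i-0.9z_i\},\qquad c(x):=\sum_{i=1}^3e^{0.7z_i^2}\,\mathbf 1\{x\notin C_i\}. \tag{13}
$$

Let $G=(G_1,G_2,G_3)$ be a standard Gaussian vector. Let $D_i$ be the diagonal matrix that multiplies block $i$ by $1-z_i/b_i=\nu_i(T_i)$ and each block $j\ne i$ by $1+z_i/(2b_j)$. The following lemma shows that a convex trigger cannot wait for all three blocks. A deficit in one block can be offset by smaller surpluses in the other two.

**Lemma 5.** *For sufficiently large $L$ and every open convex set $K$ whose exit time has mean $h$, there is an $i$ with $\mathbb P(D_iG\notin K)\ge L^{-54}$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Let $M>0$. For sufficiently large $L$, system (11) and cost (13) satisfy $\mu_h(C_i)\ge1/3$ for all $i$, and the following holds.*

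*(i) Every stopping time with $\mathbb E[\tau]=h$ has $J_c(\tau)\ge J_c(h)-1$.*

*(ii) Every exit time from an open convex set with $\mathbb E[\tau]=h$ has $J_c(\tau)\ge J_c(h)+M$.*

*In particular, Theorem 1 with $\varepsilon=1/3$ fails for norms, even with $\theta=0$.*

*Proof.* Chernoff's bound for the chi-square distribution gives, for $0\le s\le b_j$,
$$
\mathbb P(|G_j|\le b_j-s)\le e^{-s^2},\qquad\mathbb P(|G_j|\ge b_j+s)\le e^{-s^2/2}. \tag{14}
$$
For $t\le T_i+1/L$, we have $\Delta_i(t)\ge0.99z_i$, because $L^{-3/L}\to1$. Together with (12) and (14), this yields
$$
\mathbb P(x(t)\notin C_i)\le e^{-z_i^2/300}\quad(t\le T_i+1/L),\qquad\mathbb P(x(h)\in C_i)\le e^{-0.8z_i^2}. \tag{15}
$$
Since $T_i\ge h/2$, the first bound implies $\mu_h(C_i)\ge1/3$.

If $\mathbb E[\tau]=h$, then $h(\mu_h(C_i)-\mu_\tau(C_i))=U_i-V_i$, where
$$
U_i:=\int_0^h\mathbb P(\tau\le t,\,x(t)\in C_i)\,\mathrm dt,\qquad V_i:=\int_h^\infty\mathbb P(\tau>t,\,x(t)\in C_i)\,\mathrm dt .
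$$
These terms are the loss from early samples and the gain from late samples. Thus,
$$
J_c(\tau)-J_c(h)=\frac1h\sum_{i=1}^3e^{0.7z_i^2}(U_i-V_i). \tag{16}
$$

For $t\ge h$, the Markov property at time $t-h$ and (F1) give
$$
\mathbb P(\tau>t,\,x(t)\in C_i)\le\mathbb P(\tau>t-h)\,\mathbb P(x(h)\in C_i).
$$
Hence $V_i\le he^{-0.8z_i^2}$. The negative terms in (16) tend to zero uniformly in $\tau$, which proves (i).

For (ii), let $K$ be the convex set, take $i$ from Lemma 5, and write $z=z_i$. Fix $t\in[T_i,T_i+1/L]$. Let $\tilde x$ be obtained from $x(T_i)$ by replacing each block $j\ne i$ with $(1+z/(2b_j))G_j$, where $G$ is independent of the process. Then $\tilde x$ has the law of $D_iG$. By Lemma 5, (14) and (15), the event
$$
\big\{\tilde x\notin K,\ \ x(t)\in C_i,\ \ |G_j|\le b_j+z/50\ \text{ for } j\ne i\big\} \tag{17}
$$
has probability at least $L^{-54}-e^{-z^2/300}-2e^{-z^2/5000}\ge L^{-54}/2$.

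We undo the replacement by a change of measure. For $j\ne i$, the standard deviations of $\tilde x_j$ and $x_j(T_i)$ have ratio $1+\chi_j$, where $\chi_j=(\frac12+o(1))z/b_j$ by (12). On the event (17), the logarithm of the ratio of their densities at $\tilde x_j$ satisfies
$$
\begin{aligned}
-b_j^2\ln(1+\chi_j)+|G_j|^2\Big(\chi_j+\frac{\chi_j^2}2\Big)
&\le b_j^2\chi_j^2+\Big(\frac{b_jz}{25}+\frac{z^2}{2500}\Big)\Big(\chi_j+\frac{\chi_j^2}2\Big)\\
&=(0.27+o(1))z^2 .
\end{aligned}
$$
The product of the two density ratios is therefore at most $e^{0.55z^2}$. The condition $x(t)\in C_i$ involves only block $i$, which is independent of the other blocks and was not changed. It follows that
$$
\mathbb P\big(x(T_i)\notin K,\ x(t)\in C_i\big)\ge\tfrac12L^{-54}e^{-0.55z^2}.
$$
Since $x(T_i)\notin K$ implies $\tau\le t$, integration over $t$ gives $U_i\ge\frac12L^{-55}e^{-0.55z^2}\ge e^{-0.6z^2}$. By (16),
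$$
J_c(\tau)-J_c(h)\ge e^{0.1z^2}/h-1,
$$
which tends to infinity uniformly in $K$. ∎

**Remark 2.** In this example, every norm loses at least $M$ times as much as any sampling scheme can gain, whereas the quasi-norm of Theorem 1 strictly improves on periodic control. The result is a structural one. The dimension is very large, the cost is not convex, and the loss we prove is exponentially small relative to $J_c(h)$.

## IV. Examples

The quasi-norm of Theorem 1 is not given in closed form. For one quadratic cost, no fixed point is needed.

**Proposition 2.** *Let $c(x)=x^\top Qx$ with $Q\succ0$, and define*
$$
P_s:=\int_0^1e^{A^\top st}Qe^{Ast}\,\mathrm dt,\qquad q_s:=\int_0^1\operatorname{tr}(Q\Sigma_{st})\,\mathrm dt .
$$
*For every $h>0$, there is a unique $\lambda>0$ such that the triggering condition*
$$
\min_{0\le s\le h}\big(x^\top P_sx+q_s\big)\ge\lambda
$$
*yields $\mathbb E[\tau]=h$. This rule satisfies $J_c(\tau)<J_c(h)$. If $A^\top Q+QA\succeq0$, the condition reduces to $x^\top Qx\ge\lambda$.*

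*Proof.* The left-hand side is $I_c(x)$. After a change of coordinates with $Q=I$, apply Lemma 3 with $\alpha=0$ and Proposition 1. If $A^\top Q+QA\succeq0$, then $P_s\succeq Q$, so the minimum is attained at $s=0$. ∎

Theorem 1 also applies to output-feedback LQG control with the sampled-data controller structure of [14], [3]. There, the cost is the continuous-time optimum plus a quadratic cost of a reset system of the form (1), (2), see [13, Sec. II]. The matrices of that reset system depend on the plant and the noise, but not on the LQG weights. At any prescribed rate, one trigger at the sensor thus reduces the sampling-induced part of the cost by the factor $1-\theta$ for all weights at once.

Finally, we return to the integrator studied in [4].

**Proposition 3.** *Let $A=0$ and $B=I$.*

*(a) For every norm $\|\cdot\|$, every threshold and every dimension, the level trigger of $\|\cdot\|$ strictly outperforms periodic control at the same rate for the cost $\|x\|^2$.*

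*(b) The Euclidean level trigger satisfies $J_c(\tau)\le J_c(\mathbb E[\tau])$ for all costs in Theorem 1, including the case $\varepsilon=0$.*

*Proof.* Set $h=\mathbb E[\tau]$. In (a), Jensen's inequality gives $\bar c_s\ge c$. Hence $I_c=c$, and (7) applies.

For (b), let $\psi\ge0$ be bounded, continuous and nondecreasing, and let $\gamma>0$. By (F1), the index of $\psi(|x|)+\gamma|x|^2$ is a strictly increasing function of $|x|$. Every centered ball is thus a sublevel set, and Proposition 1 applies. Letting $\gamma\to0$ shows that $|x|$ is stochastically smaller under $\mu_\tau$ than under $\mu_h$. Both laws are rotation invariant, and the spherical mean of each cost in question is nondecreasing in the radius. ∎

The maximum norm trigger is therefore consistent in every dimension for the cost $\|x\|_\infty^2$, although it is inconsistent for $|x|^2$ in large dimensions [4]. By part (b), the Euclidean trigger has no such dependence on the cost. Theorem 1 provides a counterpart of this rule for systems without rotational symmetry.

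## V. Conclusion

We have shown that every linear system with Wiener noise and impulsive resets admits, at every sampling rate, a level trigger that outperforms periodic control in all nonnegative convex costs vanishing at the origin. The same rule improves all symmetric convex tolerance specifications that periodic control meets a prescribed positive fraction of the time. The trigger uses a quasi-norm, and a diagonal example shows that norms do not suffice for this guarantee.

Three questions remain open. The first is whether a norm can always be used if only convex or quadratic costs matter. The second is whether one rule can match periodic control on all symmetric convex sets, without the restriction to $\varepsilon>0$. The third is how to compute a cost-independent trigger efficiently.

## Appendix

### A. Proof of Lemma 1

We first show that $\max_{t\le T}N(x(t))=1$ has probability zero for each $T>0$. The argument is a simple instance of the stratification method [19].

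Let $\ell$ be the Lipschitz constant of $N$. By (F2), there are Cameron–Martin paths $\phi_1,\phi_2,\dots$ that are dense in the support of the process on $[0,T]$. Define
$$
E_k:=\Big\{\omega:\ \max_{t\le T}N(\omega(t))=1,\ \ \max_{t\le T}|\omega(t)-\phi_k(t)|<\tfrac1{2\ell}\Big\}.
$$
For $\omega\in E_k$, $\eta>0$ and a time $t$ with $N(\omega(t))=1$, we have
$$
N(\omega(t)+\eta\phi_k(t))\ge(1+\eta)N(\omega(t))-\eta\ell\,|\phi_k(t)-\omega(t)|>1 .
$$
The uncountably many translates $E_k+\eta\phi_k$ are therefore pairwise disjoint. At least one of them is a null set, so $E_k$ is a null set by (F2). The sets $E_k$ cover the event up to a null set, which proves the claim.

Applying this to all rational $T$ shows that $\tau_N=\inf\{t:N(x(t))>1\}$ almost surely. The convergence $N_j\to N$ is uniform on the unit sphere. For each $\eta>0$, we thus have $(1-\eta)N\le N_j\le(1+\eta)N$ for large $j$. By continuity of the paths, $\tau_{N_j}\to\tau_N$ almost surely. For large $j$, all sets $\{N_j<1\}$ lie in one ball. Dominated convergence and (5) complete the proof.

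### B. Proof of Lemma 3

Write $c=c_\alpha$, and note that $\kappa|y|^2\le|e^{At}y|^2\le|y|^2/\kappa$ for $t\in[0,h]$.

For $f\in\mathcal F$, the function $y\mapsto\mathbb E_y[f(x(t))]$ is even and nondecreasing along rays. This follows from convexity for type 1 and from (F1) for type 2. Hence $I_c$ is even, $I_c(0)=0$, and
$$
I_c(y)\ge\kappa|y|^2,\qquad I_c(sy)\ge I_c(y)+\kappa(s^2-1)|y|^2\quad(s\ge1).
$$
The equation $I_c(y/N(y))=\lambda$ thus defines $N(y)>0$ uniquely for $y\ne0$. With $N(0)=0$, this function is absolutely homogeneous and has the sublevel set stated in (a). Its continuity follows from (b), which we prove next.

Choose $r_1\in(0,r]$ with $r_1^2+\Lambda r_1\le\lambda_0$. Then $c<\lambda$ on $\mathbb B_{r_1}$, so $N(y)=1$ implies $|y|\ge r_1$. Choose $\rho>0$ such that
$$
\rho\le\frac{\kappa r_1}2,\qquad\frac{\rho}{\sqrt\kappa}\le\frac r2,\qquad\Lambda\Big(1+\frac{2n}r\Big)\frac\rho{\sqrt\kappa}\le\kappa r_1^2 .
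$$
We claim that
$$
I_c\big((1+\eta)y+\eta z\big)\ge I_c(y)\qquad\text{for } |y|\ge r_1,\ |z|\le\rho,\ \eta>0. \tag{18}
$$
Fix $t\in[0,h]$, and put $\hat y=e^{At}y$, $\hat z=e^{At}z$ and $\hat y'=(1+\eta)\hat y+\eta\hat z$. We compare the terms of $\mathbb E[c(\hat y'+\xi(t))]$ with those of $\mathbb E[c(\hat y+\xi(t))]$.

The quadratic term increases by at least $2\eta(|\hat y|^2-|\hat y||\hat z|)\ge\eta\kappa r_1^2$. The expectation of a type 1 function decreases by at most $\eta|\hat z|$, by radial monotonicity and the Lipschitz bound.

For type 2, let $C\supset\mathbb B_r$ be closed, symmetric and convex, and set $\varphi(y):=\mathbb P(y+\xi(t)\in C)$. We have $\hat z+(1-|\hat z|/r)C\subset C$. Moreover, $\mathbb P(\xi(t)\in sC)\ge s^n\varphi(0)$ for $s\in(0,1]$. For $t>0$ this holds because the Gaussian density decreases along rays, and for $t=0$ it is trivial. With (F1), we obtain
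$$
\varphi(-\hat z)=\varphi(\hat z)\ge(1-|\hat z|/r)^n\varphi(0)\ge(1-|\hat z|/r)^n\varphi(\hat y').
$$
Since $\hat y=(\hat y'-\eta\hat z)/(1+\eta)$ and $|\hat z|\le r/2$, log-concavity gives
$$
\varphi(\hat y)\ge(1-|\hat z|/r)^{n\eta/(1+\eta)}\varphi(\hat y')\ge\varphi(\hat y')-2n\eta|\hat z|/r .
$$
Averaging over the dilates of $C$ shows that the expectation of a type 2 function decreases by at most $2n\eta|\hat z|/r$.

By the choice of $\rho$, the increase of the quadratic term covers the weighted sum of all decreases. Averaging over $t$ and minimizing over the horizon proves (18).

Now let $y\ne y'$, and suppose that $a:=N(y)-|y'-y|/\rho>0$. With $\eta:=|y'-y|/(\rho a)$, we can write
$$
\frac{y'}a=(1+\eta)\frac y{N(y)}+\eta z,\qquad|z|=\rho .
$$
By (18), $I_c(y'/a)\ge\lambda$, that is, $N(y')\ge a$. This inequality is trivial for $a\le0$. Hence $N$ is $1/\rho$-Lipschitz, which proves (b).

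For (c), note that $I_{c_\alpha}(y)$ is jointly continuous in $(\alpha,y)$ and strictly increasing along rays. Therefore, $N(y)$ is continuous in $(\alpha,\lambda)$. By (b) and Lemma 1, so are $\mathbb E[\tau_N]$ and $J_f(\tau_N)$.

The mean $\mathbb E[\tau_N]$ is strictly increasing in $\lambda$, because $I_c(x(t))$ is continuous in $t$ and starts at zero. It tends to $0$ as $\lambda\to0$ by (a). It tends to $\infty$ as $\lambda\to\infty$, because $I_c$ is locally bounded. Thus $\lambda(\alpha)$ exists, is unique and is continuous in $\alpha$, which gives (c).

### C. Proof of Lemma 5

Let $\tau$ be the exit time from $K$ and $p:=\mathbb P(G\notin K)$. We first show that $p\ge L^{-53}$.

Every $y\notin K$ lies on the boundary of a closed half-space that is disjoint from $K$. Furthermore, $G$ has the law of $x(t)$ plus an independent centered Gaussian vector. Hence,
$$
\mathbb P(x(t)\notin K)\le2p\qquad\text{for all }t\ge0. \tag{19}
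$$

Itô's formula gives $\mathbb E[|x(\tau\wedge2h)|^2]\le2h\operatorname{tr}(BB^\top)\le L^{49}$. Markov's inequality gives $\mathbb P(\tau\le2h)\ge1/2$. The event $\{\tau\le2h,\ |x(\tau)|\le L^{25}\}$ thus has probability at least $1/3$.

On this event and for $0<s\le L^{-52}$, the drift satisfies
$$
|(e^{As}-I)x(\tau)|\le L^{26}s\le\sqrt s .
$$
The noise accumulated over time $s$ has variance at least $1-L^{-s}\ge s$ in every direction. Using the half-space at $x(\tau)$, the conditional probability of $x(\tau+s)\notin K$ is at least the probability that a standard Gaussian variable exceeds $1$, which is larger than $1/7$. With (19), we arrive at
$$
2p\,(2h+1)\ge\mathbb E\Big[\int_0^{2h+1}\mathbf 1\{x(t)\notin K\}\,\mathrm dt\Big]\ge\frac{L^{-52}}{21}.
$$
Thus $p\ge L^{-53}$ for large $L$.

Finally, $\sum_i(D_i-I)/z_i=0$, because this matrix acts on block $j$ as $(-1+\frac12+\frac12)/b_j$. The identity matrix is therefore a convex combination of $D_1,D_2,D_3$. Since $K$ is convex, $G\notin K$ implies $D_iG\notin K$ for at least one $i$. One of these three events has probability at least $p/3\ge L^{-54}$.
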